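\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\neff}{n_{\rm e}}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{center}
{\Large\bf Debiasing inference with many parameters:\\[0.2cm]
non-flat volume measures up to the information threshold}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
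Volume projection effects matter most when nuisance parameters are numerous. Yet the non-flat measure proposed by Reeves, Zhang and Zheng to remove them is derived with the number of parameters fixed as the data volume $n$ grows. We lift this restriction. For a Gaussian likelihood with $p$ nonlinear parameters, coupled to $q$ linear ones, we show that debiasing is governed by the effective volume $\neff=n^2/(n+q)$. Whenever $p\le c\,\neff$, we construct a positive measure under which the posterior mean of the whole parameter vector has bias $\cO((p/\neff)^{k/2})$ for models with $k+2$ bounded derivatives, and $\cO(e^{-c\neff})$ for analytic ones. No constant depends on a dimension. The number of nuisances may thus far exceed $n$, up to $o(n^2)$. The covariance is the inverse Fisher matrix plus an explicit term of order $q/n^2$. In an explicit model we prove that no measure, however it depends on the data, can improve the range $p\lesssim\neff$ or the exponent $\neff$ by more than a constant factor, or lower the leading mean squared error. For fixed $p$ we also give a closed-form measure with bias $\cO(\neff^{-2})$, which supplies a term missing from the earlier prescription.
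\end{abstract}

\section{Introduction}

A posterior mean can be trusted when the data are plentiful and the parameters few. Precision modelling often leads away from this situation. In galaxy clustering, every new patch of sky and every new order in perturbation theory brings its own coefficients, most of which enter the prediction linearly and are poorly measured one by one. Once they are integrated out, the volume they occupy displaces the parameters of interest, at times by more than a standard deviation~\cite{RZZ,DAmico,Bonici}. One would like to know how many such coefficients can be afforded before the displacement is beyond repair.

Reeves, Zhang and Zheng~\cite{RZZ} proposed to repair it by changing the measure with which expectation values are taken. Their main statement is that a measure built from the curvature of the log-posterior, and depending on the data through the mode, gives a mean that is unbiased and of minimal variance up to $\cO(n^{-2})$, where $n$ is the data volume. (One coefficient needs correcting, see sec.~\ref{sec:closed}.) The number $N$ of parameters is fixed in their expansion, and large $N$ is treated by a scaling argument. The statistical literature on unbiased priors, begun by Hartigan~\cite{Hartigan}, likewise removes the $n^{-1}$ term at fixed $N$~\cite{Sakai,Miyata}. A prior that does so without reference to the data exists only under an integrability condition~\cite{Sakai}, which Yano~\cite{Yano} recently bypassed by using invariant measures of diffusions.

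Growing dimension has been studied mostly for other estimators. Smooth functionals of a mean can be debiased to high order when the dimension is $o(n)$~\cite{KZ}, and analytic functionals can be estimated efficiently up to dimension $o(n/\log^2n)$~\cite{CK}. For panel data there are priors that remove the leading incidental parameter bias~\cite{AB}, and estimating equations that are insensitive to the nuisances to any given order~\cite{BJW}. Nuisances that outnumber the available information appear in the theory of many weak instruments, which provides limiting distributions with an inflated variance~\cite{Bekker,NW,Moreira}. We know of no result that controls the bias to all orders in that regime.

Our main result, Theorem~\ref{th:main}, does so. Let $p$ parameters enter the model nonlinearly and $q$ linearly, with no block structure assumed, and put
\begin{equation}\label{eq:neff}
\frac1{\neff}:=\frac1n+\frac q{n^2}\ .
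\end{equation}
As long as $p$ is below a small multiple of $\neff$, there is a measure under which the mean is unbiased to any order in $p/\neff$ that the smoothness of the model allows. The bias and variance claimed in ref.~\cite{RZZ} are recovered as the case $q=0$, $p$ fixed, at second order. Theorem~\ref{th:lower} shows that the range cannot be enlarged: for $p\ge8\neff$, an explicit model has a bias of order one under every measure.

The construction borrows several ideas. Cancelling real Gaussian noise with imaginary noise is due to Stefanski, and to Stefanski and Cook~\cite{Stefanski,SC}. To use it for non-analytic models we take almost analytic extensions in the sense of H\"ormander and Dyn'kin~\cite{Dynkin}. Dropping the determinant produced by linear nuisances is common in cosmology~\cite{Hadz,RZZ}, and a log-linear weight tuned on mocks was used in ref.~\cite{DAmico}. The observation that takes us beyond $N\sim n$ is that, without this determinant, the noise enters the marginal score only through linear forms and \emph{traceless} quadratic forms. The $q$ linear directions then cost $\sqrt q/n$ in place of $q/n$.

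Sec.~\ref{sec:setup} sets up the problem and its power counting. In sec.~\ref{sec:eff} we build the measure and compute the bias and covariance of its mean. Sec.~\ref{sec:lower} contains the lower bounds, and sec.~\ref{sec:concl} a discussion. Three calculations are placed in the appendices.

\paragraph{Notations and conventions}
Vectors carry the Euclidean norm $|\cdot|$, and matrices and multilinear maps the operator norm $\|\cdot\|$. The Frobenius norm is $\|\cdot\|_F$ and the $L^r$ norm of a random variable is $\|\cdot\|_r$. Dots and transposes involve no complex conjugation. The symbol $\nabla$ denotes derivatives in the nonlinear parameters $\Omega$. Unless we say otherwise, the positive constants $c$, $C$ and those in $\cO(\cdot)$ depend only on the numbers $M$ and $k$ introduced below, and may change from line to line.

\section{Inference, at large $N$}\label{sec:setup}

We first state the assumptions. A toy model in sec.~\ref{sec:toy} shows where $\neff$ comes from, sec.~\ref{sec:power} turns this into uniform bounds, and sec.~\ref{sec:mode} continues the mode to complex data.

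\paragraph{Setup}
We whiten the data, so that $y\in\R^d$ is given by
\begin{equation}
y=m_\dagger+x\ ,\qquad x\sim\mathcal N(0,n^{-1}I_d)\ ,\qquad m(\theta)=a(\Omega)+A(\Omega)\psi\ .
\end{equation}
Here $\theta=(\Omega,\psi)\in\cD\times\R^q$, $\cD\subset\R^p$, $N=p+q$, and $m_\dagger=m(\theta_\dagger)$ is the prediction at the truth. We take $p\ge1$ and $q\ge0$. Any model has this form with $q=0$. Fix $M\ge1$ and $k\in\{3,4,\dots\}\cup\{\infty\}$.
\begin{itemize}
\item[(A1)] \emph{Regular model.} The set $\cD$ is compact and convex, with non-empty interior and diameter at most $M$, and $A^TA\succeq M^{-2}I$ on $\cD$. If $k<\infty$, then $a$ and $A$ have continuous derivatives of orders $0,\dots,k+2$ bounded by $M$ on $\cD$. If $k=\infty$ (the analytic case), their derivatives of every order $l\ge0$ are bounded by $l!\,M^{l+1}$.
\item[(A2)] \emph{Identified truth.} The ball of radius $1/M$ about $\Omega_\dagger$ lies in $\cD$, $|\psi_\dagger|\le M$, and $|m(\Omega,\psi)-m_\dagger|\ge|\Omega-\Omega_\dagger|/M$ for all $(\Omega,\psi)$.
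\end{itemize}
Thus $n$ measures the \emph{total} squared signal-to-noise ratio. For example, divide a survey of fixed volume into $n_{\rm sky}$ equal patches that share $\Omega$ and have their own linear coefficients. Rescale $a$ and $\psi$ by $n_{\rm sky}^{-1/2}$. Then $A$ is block diagonal, and if each patch obeys (A1) and (A2), the survey does so with the same $M$ for any $n_{\rm sky}$.

\paragraph{Expectation values}
The prior is flat, so $\cP(\theta|y)\propto e^{-n|y-m(\theta)|^2/2}$. As in ref.~\cite{RZZ}, the mean under a non-negative measure $\cM$, which may depend on $y$, is
\begin{equation}
\E_{\cP,\cM}[\theta]=\int\theta\,\cP\,d\cM\Big/\!\int\cP\,d\cM\ .
\end{equation}
Brackets $\avg{\cdot}$ denote the average over all noise at fixed $\theta_\dagger$. With $A^+=(A^TA)^{-1}A^T$ and the projector $Q=I-AA^+$, define
\begin{equation}
\hat\psi(\Omega;y)=A^+(y-a)\ ,\qquad S(\Omega;y)=\tfrac12(y-a)^TQ(y-a)\ ,\qquad \Psi=\nabla S\ ,\qquad H=\nabla^2S\ .
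\end{equation}
The mode $\Omega_*$ is a measurably chosen minimiser of $S$ on $\cD$. Integrating $\cP$ over $\psi$ gives, up to a constant factor, $(\det A^TA)^{-1/2}e^{-nS}$.

Let $\cF=(\partial_\theta m)^T\partial_\theta m$ be the Fisher matrix per unit volume and $J=\nabla m$, both at $\theta_\dagger$. The Schur complement of the $\psi$-block of $\cF$ is
\begin{equation}\label{eq:F}
F=J^TQJ=H(\Omega_\dagger;m_\dagger)\succeq M^{-2}I\ .
\end{equation}
The inequality holds because $S(\Omega_\dagger;m_\dagger)=0$, while (A2) gives $S(\Omega;m_\dagger)\ge|\Omega-\Omega_\dagger|^2/2M^2$. Finally, the rate at which the nuisance directions turn with $\Omega$ is measured by
\begin{equation}
K_{ij}(\Omega)=\tfrac12\tr(\partial_iQ\,\partial_jQ)\ .
\end{equation}

\subsection{Many nuisances: a toy model}\label{sec:toy}

Take $p=1$, $m=(\psi,\Omega\psi)\in\R^{2q}$ and $y=(y_1,y_2)$. Under the flat measure the marginal posterior is proportional to
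\begin{equation}
(1+\Omega^2)^{-q/2}\,e^{-nS}\ ,\qquad S=\frac{|y_2-\Omega y_1|^2}{2(1+\Omega^2)}\ .
\end{equation}
For $q\sim n$ the volume factor competes with the likelihood, and it cannot be treated as a perturbation. Suppose we cancel it exactly. At $\Omega_\dagger=0$ and $|\psi_\dagger|=1$, the slope that remains is
\begin{equation}
\Psi(0;y)=-\psi_\dagger\cdot x_2-x_1\cdot x_2\ .
\end{equation}
Its average is zero and its variance is exactly $1/n+q/n^2=1/\neff$. The slope is therefore small for all $q\ll n^2$, even when the noise $|x|^2\approx2q/n$ overwhelms the signal. This suggests expanding in the fluctuations of $\Psi$, and never in $x$ itself.

\subsection{Power counting}\label{sec:power}

\paragraph{Complex parameters}
Let $U=\{\Omega+is:\Omega\in\operatorname{int}\cD,\ s\in\R^p,\ |s|<r_0\}$, with $r_0$ a small constant. The functions $\Psi$ and $\hat\psi$ are polynomials in $y$. We extend each of their coefficients $g$ to $U$, keeping its name, by
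\begin{equation}\label{eq:ext}
g(\Omega+is):=\sum_{0\le l<k}\frac{i^l}{l!}\nabla^lg(\Omega)[s,\dots,s]\ .
\end{equation}
Write $D$ for the real differential on $U$, and $\partial$, $\bar\partial$ for its complex-linear and antilinear parts. For $k<\infty$, applying $\bar\partial=\frac12(\partial_\Omega+i\partial_s)$ makes the sum telescope, and
\begin{equation}\label{eq:dbar}
\|\bar\partial g(\Omega+is)\|\le C\,|s|^{k-1}\|\nabla^kg(\Omega)\|\ .
\end{equation}
For $k=\infty$, the series of $a$ and $A$ converge and $A^TA$ keeps a bounded inverse if $r_0$ is small. Then eq.~\eqref{eq:ext} is the holomorphic extension and $\bar\partial g=0$. In both cases the extensions have two bounded continuous derivatives on $U$. Since $k\ge3$, their second-order Taylor polynomial at a real point is the complexification of the real one.

\paragraph{Noise polynomials}
Fix a real unit vector $u=(u_\Omega,u_\psi)\in\R^N$ and let $f(\Omega;y)=u_\Omega\cdot\Omega+u_\psi\cdot\hat\psi(\Omega;y)$. For $y=m_\dagger+\zeta$ with $\zeta\in\mathbb C^d$, we split according to the degree in $\zeta$,
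\begin{equation}
\Psi=\Psi_0+\Psi_1+\Psi_2\ ,\qquad f=f_0+f_1\ .
\end{equation}
For real $\Omega$ we have $\Psi_{1,i}=\partial_i[Q(m_\dagger-a)]\cdot\zeta$ and $\Psi_{2,i}=\frac12\zeta^T\partial_iQ\,\zeta$. Moreover $\Psi_0(\Omega_\dagger)=0$, $D\Psi_0(\Omega_\dagger)=F$ and $f_0(\Omega_\dagger)=u\cdot\theta_\dagger$. Our expansion parameter is
\begin{equation}
W(\zeta)=\max_{g\in\{\Psi_1,\Psi_2,f_1\}}\max\Big\{\sup_U|g|\,,\ \sup_U\|Dg\|\,,\ \sup_\cD\|\nabla^kg\|\Big\}\ ,
\end{equation}
where the last entry is omitted if $k=\infty$. By homogeneity,
\begin{equation}\label{eq:hom}
W(e^{i\alpha}\zeta)=W(\zeta)\quad(\alpha\in\R)\ ,\qquad W(t\zeta)\le|t|\,W(\zeta)\quad(|t|\le1)\ .
\end{equation}

Testing the norms against vectors in unit balls gives $W=\sup_\tau|X_\tau(\zeta)|$. The label $\tau$ runs over at most nine convex sets, each of bounded diameter and of dimension at most $Cp$. Each $X_\tau$ is either $b_\tau\cdot\zeta$ or $\zeta^TB_\tau\zeta$, with
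\begin{equation}\label{eq:coef}
|b_\tau|\le C\ ,\qquad\|B_\tau\|\le C\ ,\qquad\|B_\tau\|_F\le C\sqrt q\ ,\qquad\tr B_\tau=0\ .
\end{equation}
Differences between labels $\tau,\tau'$ in the same set obey the same bounds multiplied by $|\tau-\tau'|$. The first two bounds follow from (A1). For the third, the Leibniz rule writes an $l$-th directional derivative of $AA^+$ as a sum of $2^l$ bounded matrices of rank at most $q$. The trace vanishes because $\tr Q=d-q$ is constant. We also set $Y(\zeta)=1+\sup_\tau|\partial_\zeta X_\tau(\zeta)|$.

\begin{lemma}\label{lem:W}
Let $\eta$ be an independent copy of $x$, and let $\zeta$ be either $x$ or $x+i\eta$. There is a constant $C_0$ such that, for $C_0p\le r\le\neff$,
\begin{equation}
\|W(\zeta)\|_r\le C\sqrt{r/\neff}\ ,\qquad\|Y(\zeta)\|_r\le C\sqrt{n/\neff}\ .
\end{equation}
\end{lemma}

The proof is in app.~\ref{app:W}. We use the lemma with $r$ a multiple of $p$, and, through Markov's inequality, with $r$ a small multiple of $\neff$. For fixed $j$ and $\delta>0$, and $p\le c\,\neff$, this gives
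\begin{equation}\label{eq:tail}
\avg{W^j}\le C\,(p/\neff)^{j/2}\ ,\qquad\Pr(W>\delta)\le e^{-c\neff}\ ,
\end{equation}
with constants that also depend on $j$ and $\delta$.

\subsection{The mode, continued}\label{sec:mode}

Choose a constant $\rho\le1$ so small that the closed complex ball $\mathcal B$ of radius $2\rho$ about $\Omega_\dagger$ lies in $U$, and $\|D\Psi_0-F\|\le1/(4M^2)$ on $\mathcal B$. This $\rho$ depends only on $M$ and $k$. Set $\delta=\rho/(32M^2)$. If $W(\zeta)<2\delta$, then
\begin{equation}\label{eq:contr}
\|D\Psi(\,\cdot\,;m_\dagger+\zeta)-F\|\le\frac1{2M^2}\quad\text{on }\mathcal B\ .
\end{equation}
The map $\Omega\mapsto\Omega-F^{-1}\Psi$ is then $\frac12$-Lipschitz on $\mathcal B$, and it moves the centre by at most $2M^2W\le\rho/8$. It is therefore a contraction of $\mathcal B$. So $\Psi(\,\cdot\,;m_\dagger+\zeta)$ has exactly one zero $\hat\Omega(\zeta)$ in $\mathcal B$, and
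\begin{equation}\label{eq:root}
|\hat\Omega(\zeta)-\Omega_\dagger|\le4M^2W(\zeta)<\rho/4\ .
\end{equation}
By the implicit function theorem, $\hat\Omega$ is $C^2$ on the open set $\{W<2\delta\}$.

The real mode obeys the same bound. The function $S(\,\cdot\,;y)-S(\,\cdot\,;m_\dagger)$ has gradient at most $2W(x)$ on $\cD$. Hence $S(\Omega_*;y)\le S(\Omega_\dagger;y)$ implies $|\Omega_*-\Omega_\dagger|^2/2M^2\le2W(x)|\Omega_*-\Omega_\dagger|$, that is,
\begin{equation}\label{eq:pilot}
|\Omega_*-\Omega_\dagger|\le4M^2W(x)\ .
\end{equation}

\section{Efficient estimation with many parameters}\label{sec:eff}

We can now state the main result. Let $\mathcal K$ be the $N\times N$ matrix with $\Omega$-block $K(\Omega_\dagger)$ and zeros elsewhere. Put
\begin{equation}\label{eq:Sigma}
\Sigma=\frac{\cF^{-1}}n+\frac{\cF^{-1}\mathcal K\cF^{-1}}{n^2}\ ,\qquad
\hat\Sigma=\Big[\frac{H^{-1}}n+\frac{H^{-1}KH^{-1}}{n^2}\Big]_{\Omega=\Omega_*}\ .
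\end{equation}
The first term of $\Sigma$ is the Cram\'er--Rao bound and the second is $\cO(q/n^2)$. The matrix $\hat\Sigma$ estimates the $\Omega$-block of $\Sigma$; we set it to $I$ if $H(\Omega_*;y)$ is not positive definite.

\begin{theorem}\label{th:main}
There are $c,C>0$, depending only on $M$ and $k$, with the following property. Let the model obey (A1), let $p\le c\,\neff$, and put
\[
\beta=(p/\neff)^{k/2}\quad(k<\infty)\ ,\qquad\beta=e^{-c\neff}\quad(k=\infty)\ .
\]
Let $\mu(y)=\E_{\cP,\cM_\lambda}[\theta]$ be the mean under the measure
\begin{equation}\label{eq:measure}
\cM_\lambda=\sqrt{\det A(\Omega)^TA(\Omega)}\ e^{\lambda(y)\cdot\theta}\,d^N\theta\ ,
\end{equation}
with $\lambda(y)$ as constructed in sec.~\ref{sec:measure}. Then, for every truth obeying (A2):
\begin{enumerate}
\item[(i)] $|\avg\mu-\theta_\dagger|\le C\beta$.
\item[(ii)] $\|\Cov\mu-\Sigma\|\le C\,\big(p/\neff^{2}+\beta/\sqrt{\neff}\big)$.
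\item[(iii)] Consider a sequence of such problems, with $M$ and $k$ fixed, in which $p/\neff\to0$ and $\sqrt{\neff}\,\beta\to0$. If $u=(u_\Omega,0)$ are unit vectors with $\liminf\neff\,u^T\Sigma u>0$, then
\[
u\cdot(\mu-\theta_\dagger)\big/(u_\Omega^T\hat\Sigma u_\Omega)^{1/2}\to\mathcal N(0,1)\quad\text{in law}.
\]
\end{enumerate}
\end{theorem}

Part (i) bounds the Euclidean norm of the bias of all $N$ parameters together. The condition on $u$ in (iii) is automatic if $q=\cO(n)$, because $\|\cF\|\le C$. In the model of sec.~\ref{sec:lower} it holds for every $q$.

\subsection{The measure}\label{sec:measure}

\paragraph{Imaginary noise}
Given $y$, draw $\eta\sim\mathcal N(0,n^{-1}I_d)$. If $\Psi(\,\cdot\,;y+i\eta)$ has exactly one zero in $U\cap\{|\Omega-\Omega_*|<\rho\}$, call it $\tilde\Omega$. Otherwise let $\tilde\Omega$ be a fixed interior point of $\cD$.\footnote{This rule is Borel measurable, since having at least one zero, or at least two, in a given open set is a $\sigma$-compact condition on $(y,\eta,\Omega_*)$.} Define
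\begin{equation}\label{eq:T}
\tilde\theta=\big(\tilde\Omega,\ \hat\psi(\tilde\Omega;y+i\eta)\big)\ ,\qquad T(y)=\re\E_\eta\,\tilde\theta\ ,
\end{equation}
where $\E_\eta$ averages over $\eta$ alone. Nothing here involves the truth. The average exists because $\tilde\theta$ grows at most linearly in $\eta$. Since $\re\tilde\Omega$ always lies in the open convex set $\operatorname{int}\cD$, the point $T(y)$ is interior to $\cD\times\R^q$.

\paragraph{The weight}
We take $\lambda(y)$ to be the minimiser over $\R^N$ of
\begin{equation}\label{eq:dual}
\lambda\mapsto\int e^{\lambda\cdot(\theta-T(y))}\sqrt{\det A^TA}\ \cP(\theta|y)\,d^N\theta\ .
\end{equation}
This function is finite and smooth, since $\cD$ is compact and the integrand has Gaussian tails in $\psi$. It is strictly convex. It tends to infinity with $|\lambda|$, since the density is bounded below on a ball about $T(y)$. The minimiser therefore exists and is unique, and its stationarity condition reads
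\begin{equation}
\mu(y)=T(y)\ .
\end{equation}
It remains to study the sampling distribution of $T$.

\subsection{The mean}\label{sec:mean}

From now on $\zeta=x+i\eta$ and $W=W(\zeta)$. The law of $\zeta$ is invariant under $\zeta\to e^{i\alpha}\zeta$. On $\{W<2\delta\}$ define
\begin{equation}
\phi(\zeta)=f(\hat\Omega(\zeta);m_\dagger+\zeta)-u\cdot\theta_\dagger\ ,
\end{equation}
so that $|\phi|\le CW$. Let $\chi\in[0,1]$ be a Lipschitz function of $W$, equal to $1$ for $W\le\delta$ and to $0$ for $W\ge3\delta/2$. Products with $\chi$ are extended by zero.

\paragraph{Localisation}
Suppose that $W(\zeta)\le\delta$ and $W(x)\le\delta$. By eqs.~\eqref{eq:root} and~\eqref{eq:pilot}, the ball of radius $\rho$ about $\Omega_*$ lies in $\mathcal B$ and contains $\hat\Omega(\zeta)$. So $\tilde\Omega=\hat\Omega(\zeta)$ and $u\cdot(\tilde\theta-\theta_\dagger)=\chi\phi$. In every case $|u\cdot(\tilde\theta-\theta_\dagger)|\le C+W$. Eq.~\eqref{eq:tail} and the Cauchy--Schwarz inequality then give
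\begin{equation}\label{eq:loc}
\big\|u\cdot(\tilde\theta-\theta_\dagger)-\chi\phi\big\|_2\le Ce^{-c\neff}\ .
\end{equation}

\paragraph{Averaging over the phase}
Fix $\zeta$ with $W<2\delta$. By eq.~\eqref{eq:hom}, $\omega(t)=\hat\Omega(t\zeta)$ is defined for complex $|t|\le1$, and $|\im\omega|\le C|t|W$. It solves
\begin{equation}\label{eq:omega}
\Psi_0(\omega)+t\Psi_1(\omega)+t^2\Psi_2(\omega)=0\ .
\end{equation}
Differentiating and using eq.~\eqref{eq:contr} shows that the first derivatives of $\omega$ are $\cO(W)$. As $\bar t$ does not appear in eq.~\eqref{eq:omega}, the derivative in $\bar t$ reads
\begin{equation}
(\partial\Psi)\,\partial_{\bar t}\omega+(\bar\partial\Psi)\,\overline{\partial_t\omega}=0\ .
\end{equation}
The map $\partial\Psi$ is also within $1/(2M^2)$ of $F$, so its inverse is bounded. By eq.~\eqref{eq:dbar}, both $\bar\partial\Psi$ and $\bar\partial f$ are $\cO((|t|W)^{k-1})$ at $\omega(t)$. Hence $|\partial_{\bar t}\omega|\le C|t|^{k-1}W^k$, and by the chain rule
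\begin{equation}\label{eq:almost}
|\partial_{\bar t}\,\phi(t\zeta)|\le C\,|t|^{k-1}W^k\ .
\end{equation}
In the analytic case the left side vanishes, and every term $\cO(W^k)$ below is to be read as zero.

Let $g$ be $C^1$ on the closed unit disc, with $g(t)=o(|t|^j)$ at the origin for an integer $j$. Green's formula on a shrinking annulus gives
\begin{equation}\label{eq:green}
\frac1{2\pi}\int_0^{2\pi}g(e^{i\alpha})\,e^{-ij\alpha}\,d\alpha=\frac1\pi\int_{|t|<1}\frac{\partial_{\bar t}g}{t^{j+1}}\,d^2t\ ,
\end{equation}
provided the last integral converges absolutely. Take $j=0$ and $g(t)=\phi(t\zeta)$. By eq.~\eqref{eq:almost}, the average of $\phi(e^{i\alpha}\zeta)$ over $\alpha$ is $\cO(W^k)$. Both $\chi$ and the law of $\zeta$ are invariant under the phase, so
\begin{equation}
|\avg{\chi\phi}|\le C\avg{W^k}\le C\beta\ .
\end{equation}
With eq.~\eqref{eq:loc}, this gives $|u\cdot(\avg\mu-\theta_\dagger)|\le C\beta$. The constant does not depend on $u$, which proves~(i).

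\subsection{The variance}\label{sec:var}

\paragraph{Leading fluctuation}
Let $w=\nabla f_0(\Omega_\dagger)=u_\Omega-(A^+J)^Tu_\psi$ and $v=F^{-1}w$. By block inversion, $v$ is the $\Omega$-block of $\cF^{-1}u$. The part of $\phi$ that is linear in the noise polynomials is
\begin{equation}
L(\zeta)=\big[f_1-v\cdot(\Psi_1+\Psi_2)\big]_{\Omega_\dagger}=b\cdot\zeta+\zeta^TB\zeta\ ,
\end{equation}
where $b=(A^+)^Tu_\psi+QJv$ and $B=-\frac12\sum_iv_i\partial_iQ$. Here we used $\nabla[Q(m_\dagger-a)]=-QJ$ at $\Omega_\dagger$. The two terms of $b$ are orthogonal, so
\[
|b|^2=u_\psi^T(A^TA)^{-1}u_\psi+w^TF^{-1}w=u^T\cF^{-1}u\ .
\]
Also $2\|B\|_F^2=v^TKv$ and $\tr B=0$. Therefore
\begin{equation}\label{eq:L}
\E_\eta L(\zeta)=L(x)\ ,\qquad\avg{L(x)}=0\ ,\qquad\avg{L(x)^2}=u^T\Sigma u\le C/\neff\ .
\end{equation}
Put $R=\phi-L$. Since $|L|\le CW$, eqs.~\eqref{eq:tail} and~\eqref{eq:loc} give
\begin{equation}\label{eq:decomp}
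u\cdot(\mu-\theta_\dagger)=L(x)+\re\E_\eta[\chi R]+\varepsilon\ ,\qquad\|\varepsilon\|_2\le Ce^{-c\neff}\ .
\end{equation}

\paragraph{Remainder}
On the segment from $\Omega_\dagger$ to $\hat\Omega$ we have $D\Psi=F+\cO(W)$ and $Df=w^T+\cO(W)$. It follows that $|R|\le CW^2$. Next, the real differential of $\phi$ with respect to $\zeta$ is
\[
\partial_\zeta f-Df\,(D\Psi)^{-1}\partial_\zeta\Psi\ ,
\]
evaluated at $\hat\Omega$. The maps $\partial_\zeta f$ and $\partial_\zeta\Psi$ have norm $\cO(Y)$. They change by $\cO(WY)$ between $\Omega_\dagger$ and $\hat\Omega$, because the entries of $Df_1$, $D\Psi_1$ and $D\Psi_2$ are among the $X_\tau$. So the differential of $R$ is $\cO(WY)$. The function $W$ is locally Lipschitz with gradient $\cO(Y)$, and hence the gradient of $\chi R$ is $\cO(WY)$ as well. Jensen's inequality, the Gaussian Poincar\'e inequality and Lemma~\ref{lem:W} now give
\begin{equation}\label{eq:poinc}
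\Var\big(\re\E_\eta[\chi R]\big)\le\Var\big(\re\chi R\big)\le\frac Cn\avg{W^2Y^2}\le\frac{Cp}{\neff^2}\ .
\end{equation}

\paragraph{Cross term}
Let $\omega_1=-F^{-1}\Psi_1(\Omega_\dagger)$. Expanding eq.~\eqref{eq:omega} to second order gives $R(t\zeta)=t^2R_2(\zeta)+o(|t|^2)$, where
\begin{equation}
R_2=\nabla f_1[\omega_1]+\tfrac12\nabla^2f_0[\omega_1,\omega_1]-v\cdot\big(\nabla\Psi_1[\omega_1]+\tfrac12\nabla^2\Psi_0[\omega_1,\omega_1]\big)\ ,
\end{equation}
with all derivatives taken at $\Omega_\dagger$. Each term is the product of $\omega_1\in\mathbb C^p$ with another bounded linear function of $\zeta$. Thus $R_2=\zeta^TB'\zeta$, with $B'$ real symmetric, $\|B'\|\le C$ and $\operatorname{rank}B'\le2p$. Also $|R_2|\le CW^2$.

Apply eq.~\eqref{eq:green} to $g(t)=R(t\zeta)-t^2R_2$, whose $\bar t$-derivative equals that of $\phi(t\zeta)$. For $|j|\le2$ the integral converges, by eq.~\eqref{eq:almost} and $k\ge3$. So the $j$-th Fourier coefficient of $\alpha\mapsto R(e^{i\alpha}\zeta)$ is $R_2+\cO(W^k)$ for $j=2$, and $\cO(W^k)$ for $-2\le j\le1$. On the other hand,
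\[
L\big(\re(e^{i\alpha}\zeta)\big)=\sum_{|j|\le2}L_j(\zeta)\,e^{-ij\alpha}\ ,\qquad L_2=\tfrac14\bar\zeta^TB\bar\zeta\ .
\]
Each $\re(e^{i\alpha}\zeta)$ has the law of $x$, so $\|L_j\|_2\le\|L(x)\|_2\le C/\sqrt{\neff}$. We average over the phase, remove $\chi$ by eq.~\eqref{eq:tail}, and use Wick's theorem:
\begin{equation}
\avg{L(x)\,\chi R}=\avg{\chi L_2R_2}+\cO\Big(\frac{\beta}{\sqrt{\neff}}\Big)=\frac2{n^2}\tr(BB')+\cO\Big(\frac\beta{\sqrt{\neff}}+e^{-c\neff}\Big)\ .
\end{equation}
The rank bound gives $|\tr(BB')|\le Cp$. Together with eqs.~\eqref{eq:L}--\eqref{eq:poinc}, this bounds $|\Var(u\cdot\mu)-u^T\Sigma u|$ as claimed, uniformly in $u$. This proves~(ii).

\paragraph{Error bars}
By (i) and eqs.~\eqref{eq:decomp} and~\eqref{eq:poinc},
\[
\|u\cdot(\mu-\theta_\dagger)-L(x)\|_2\le C(\sqrt p/\neff+\beta)\ ,
\]
which is $o(\neff^{-1/2})$ under the hypotheses of (iii). For $j\ge3$, diagonalising $B$ shows that the $j$-th cumulant of $L(x)$ is
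\[
2^{j-1}(j-1)!\,n^{-j}\tr B^j+2^{j-3}j!\,n^{1-j}\,b^TB^{j-2}b\ .
\]
Its modulus is at most $C_j\,n^{2-j}\Var L(x)$. Since $n\Var L(x)$ is bounded away from zero, the standardised cumulants tend to zero, and $L(x)/(u^T\Sigma u)^{1/2}$ tends to $\mathcal N(0,1)$. Finally, on $\{W(x)\le\delta\}$, eqs.~\eqref{eq:pilot} and~\eqref{eq:coef} give $H(\Omega_*;y)=F+\cO(W(x))$ and $K(\Omega_*)=K(\Omega_\dagger)+\cO(qW(x))$. Thus $u_\Omega^T\hat\Sigma u_\Omega=u^T\Sigma u+\cO(W(x)/\neff)$, and $W(x)\to0$ in probability. This proves (iii) and completes the proof of Theorem~\ref{th:main}. \qed

\subsection{A measure in closed form}\label{sec:closed}

When $p$ is fixed and second order is enough, no imaginary noise is needed. Define
\begin{equation}
G_{ij}(\Omega;y)=\partial_y\Psi_i\cdot\partial_y\Psi_j-\frac{K_{ij}}n\ ,
\end{equation}
and
\begin{equation}\label{eq:closed}
\cM_1=\sqrt{\det A^TA}\ e^{\lambda_1\cdot\Omega}\,d^N\theta\ ,\qquad
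\lambda_1=\tfrac12\nabla\big[\log\det H-\tr(H^{-1}G)\big]_{\Omega=\Omega_*}\ .
\end{equation}
We set $\lambda_1=0$ if $H(\Omega_*;y)$ is not positive definite. The trace is a penalty of the kind used in refs.~\cite{AB,KL}. The subtraction of $K/n$ makes $G/n$ an unbiased estimate of the covariance of $\Psi$ for every $q$.

\begin{theorem}\label{th:closed}
Assume (A1) with $k=4$, and (A2). For $\neff\ge C$, the mean $\E_{\cP,\cM_1}[\Omega]$ has bias $\cO(\neff^{-2})$, and its covariance equals the $\Omega$-block of $\Sigma$ up to $\cO(\neff^{-2})$. The constants depend only on $M$ and $p$.
\end{theorem}

The proof is in app.~\ref{app:closed}.

\paragraph{Comparison with the Hessian measure}
Ref.~\cite{RZZ} uses the weight $\sqrt{\det\mathcal H}$, where $\mathcal H$ is the Hessian of $\frac12|m(\theta)-m(\theta_*)|^2$ and $\theta_*$ is the mode. For $q=0$ this plays the role of the determinant in eq.~\eqref{eq:closed}, and the trace has no counterpart. The trace is needed even at fixed $N$. Take $m(\theta)=\log\theta$ with a scalar $y$, so that $\theta_*=e^y$, and put $s=\log\theta-y$. Then $\sqrt{\mathcal H}\,d\theta=\sqrt{1-s}\,ds$ on the region $s<1$ where $\mathcal H>0$, and the mean is
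\begin{equation}
e^y\,\frac{\int e^s\sqrt{1-s}\,e^{-ns^2/2}\,ds}{\int\sqrt{1-s}\,e^{-ns^2/2}\,ds}=e^y\big(1+\cO(n^{-2})\big)\ ,
\end{equation}
because $e^s\sqrt{1-s}$ and $\sqrt{1-s}$ have the same coefficient $-\frac18$ of $s^2$. As $\avg{e^y}=\theta_\dagger e^{1/2n}$, a bias $\theta_\dagger/2n$ survives. That measure aligns the mean with the mode, and so leaves the bias of the mode in place. The source of the discrepancy is the derivative of $\frac12\log\det\mathcal H$ in sec.~3.4 of ref.~\cite{RZZ}, where the term $\cF^{-1}_{\nu\rho}\cF^\mu_{\nu;\rho}$, in their notation, should carry a factor $\frac12$.

\section{A study of the threshold}\label{sec:lower}

We now show that no other measure can do essentially better. The example is a rotationally symmetric version of the toy model.

\paragraph{Model}
Let $q\ge1$, let $\cD$ be the unit ball of $\R^p$, and set
\begin{equation}\label{eq:spike}
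m(\Omega,\psi)=e(\Omega)\,\psi^T\in\R^{(p+1)\times q}\ ,\qquad e(\Omega)=\Big(\cos|\Omega|,\ \frac{\sin|\Omega|}{|\Omega|}\,\Omega\Big)\ .
\end{equation}
We consider the truths with $|\Omega_\dagger|\le\frac12$ and $|\psi_\dagger|=1$. The assumptions hold with $M=2$ and $k=\infty$ in every dimension. Indeed $A^TA=I$, and $e(\Omega)$ is the first column of the exponential of an antisymmetric matrix that is linear in $\Omega$ and has norm $|\Omega|$. By Duhamel's formula all its derivatives have norm at most $1$. The angle $\gamma$ between $e(\Omega)$ and $e(\Omega_\dagger)$ lies between $\sin(1)\,|\Omega-\Omega_\dagger|$ and $\frac32$, so $|m-m_\dagger|\ge\sin\gamma\ge2\gamma/\pi\ge\frac12|\Omega-\Omega_\dagger|$.

Here $F=(\nabla e)^T\nabla e$ and $K=qF$, so the $\Omega$-block of $\Sigma$ is $F^{-1}/\neff$. In particular $\Sigma_{11}=1/\neff$ when $\Omega_\dagger$ is on the first axis.

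\begin{theorem}\label{th:lower}
In the model~\eqref{eq:spike}, let $\hat\mu(y)$ be any estimator with values in $\cD$, for instance the posterior mean of $\Omega$ under any non-negative, data-dependent measure. Let $b_{\max}$ be the supremum of $|\avg{\hat\mu}-\Omega_\dagger|$ over the truths above. For all $n$, $p$, $q$, and with absolute constants:
\begin{enumerate}
\item[(a)] $b_{\max}\ge c\,e^{-C\neff}$.
\item[(b)] $b_{\max}\ge\frac12\big(1-\sqrt{(\neff+1)/p}\,\big)$.
\item[(c)] The supremum of $\avg{(\hat\mu_1-\Omega_{\dagger1})^2}$ over truths on the first axis is at least $1/(\neff+41)$.
\end{enumerate}
\end{theorem}

Part (a) matches the exponent in Theorem~\ref{th:main}(i). If $p\ge8\neff$, then $b_{\max}$ is bounded below by an absolute constant, by (b) when $\neff\ge1$ and by (a) otherwise. Part (c) matches the mean squared error $1/\neff+\cO(p/\neff^2)$ of our measure. So the excess $q/n^2$ over the Cram\'er--Rao bound is unavoidable, including its coefficient. Part (c) is a finite-sample form of an efficiency property known for many instruments~\cite{Moreira}, and the scale $p\sim\neff$ is familiar from singular vector estimation~\cite{CaiZhang}.

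For the proof, draw $\psi$ uniformly from the unit sphere, and let $g(\Omega)$ be the average of $\hat\mu$ under the resulting mixture. Then $|g(\Omega)-\Omega|\le b_{\max}$ for $|\Omega|\le\frac12$.

\paragraph{The smallest bias}
For $s\in\mathbb C$ put $m_s=(\cos s,\sin s,0,\dots,0)^T\psi^T$ and
\[
\Lambda_s(y)=\E_\psi\exp(n\,m_s\cdot y-n/2)\ .
\]
For real $s$, this is the density of the mixture at $\Omega=(s,0,\dots,0)$ relative to pure noise. Let $\E_0$ be the average over pure noise. The function $g_1(s)=\E_0[\hat\mu_1\Lambda_s]$ is entire, and it has period $\pi$ by the symmetry $\psi\to-\psi$. Since $m_s\cdot m_s=1$, a Gaussian integral gives
\begin{equation}
|g_1(s)|^2\le\E_0|\Lambda_s|^2=\E_{\psi,\psi'}\exp\big(n\cosh(2\im s)\,\psi\cdot\psi'\big)\ ,
\end{equation}
where $\psi'$ is an independent copy of $\psi$. For $t\ge0$ we have $\E\,e^{t\psi\cdot\psi'}\le\min(e^t,e^{t^2/2q})$, and $\min(n,n^2/q)\le2\neff$. Hence $|g_1(s)-s|\le5e^{C\neff}$ on the disc $|s|\le4$. The same function is at most $b_{\max}$ on $[-\frac12,\frac12]$, while $|g_1(\pi)-\pi|=|g_1(0)-\pi|>2$. The two-constants theorem on the slit disc gives
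\begin{equation}
2\le b_{\max}^{\,\vartheta}\,\big(5e^{C\neff}\big)^{1-\vartheta}\ ,
\end{equation}
where $\vartheta\in(0,1)$ is the harmonic measure of the slit seen from $s=\pi$. This proves~(a).

\paragraph{The largest dimension}
In app.~\ref{app:info} we show that the Fisher matrix of the mixture is at most $(\neff+1)I_p$. The divergence of $g$ is the average of the scalar product of $\hat\mu$ with the score. Since $|\hat\mu|\le1$, it is at most $\sqrt{p(\neff+1)}$. By the divergence theorem, its mean over the ball of radius $\frac12$ is at least $2p(\frac12-b_{\max})$. Comparing the two bounds proves~(b).

\paragraph{The smallest error}
The van Trees inequality~\cite{GL} bounds the Bayes squared error below by the inverse of the sum of the average Fisher information and the information of the prior, for a smooth prior that vanishes at the ends of an interval. On the first axis take the prior $2\cos^2(\pi s)$, $|s|\le\frac12$, whose information is $4\pi^2$. The Bayes error is then at least $1/(\neff+1+4\pi^2)$, which proves~(c). \qed

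\section{Conclusions and discussions}\label{sec:concl}

We asked how many parameters can be marginalised before projection effects escape every choice of measure. For the models considered here, the answer is $p\lesssim n^2/(n+q)$. We close with remarks on the scope of this result.

\begin{itemize}
\item Linear nuisances are far cheaper than nonlinear ones. At fixed $p$ they leave the leading variance unchanged while $q\ll n$. For $n\lesssim q\ll n^2$ they can widen the error bars, but the bias can still be removed to all orders. For $q\gtrsim n^2$ it cannot be removed in general.

\item The measure~\eqref{eq:measure} depends on $n$ and on more of the data than the mode. It is fitted to the estimator~\eqref{eq:T}, so it is equivalent to a correction applied after sampling. Unlike the Hessian measure it is not proposed as an invariant volume form: it is tied to the coordinates whose means are reported.

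\item We make no claim on the width of the reweighted posterior. The error bar with proven coverage is $\hat\Sigma$ in eq.~\eqref{eq:Sigma}, whose second term matters once $q\gtrsim n$.

\item For growing $p$, (A1) asks for derivative bounds that do not grow with the dimension. This fails in general if each of many patches has nonlinear coefficients of its own. When these enter polynomially, as galaxy biases do, one may treat each monomial as a linear parameter. If the enlarged model obeys (A1) and (A2), Theorem~\ref{th:main} applies to it, with its own, possibly larger, covariance for $\Omega$.

\item Our constants are not optimised and we have not run a survey analysis. The measure~\eqref{eq:closed} needs only three derivatives of the model at the mode, so it is the natural one to test in a differentiable pipeline.
\end{itemize}

\appendix

\section{Uniform bounds on the noise}\label{app:W}

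We prove Lemma~\ref{lem:W}. For a standard Gaussian vector $\xi$ and $r\ge2$, Gaussian concentration and the Hanson--Wright inequality~\cite{Vershynin} give, with absolute constants,
\begin{gather*}
\|b\cdot\xi\|_r\le C\sqrt r\,|b|\ ,\qquad\big\||B\xi|\big\|_r\le C\big(\|B\|_F+\sqrt r\,\|B\|\big)\ ,\\
\|\xi^TB\xi-\tr B\|_r\le C\big(\sqrt r\,\|B\|_F+r\|B\|\big)\ .
\end{gather*}
We apply these to real and imaginary parts, with $\xi=\sqrt n\,x$ or $\xi=\sqrt n\,(x,\eta)$. By eq.~\eqref{eq:coef} each $X_\tau$ is centred. For $r\le\neff\le n$ we obtain
\begin{gather}
\|X_\tau\|_r\le C\Big(\sqrt{\frac rn}+\frac{\sqrt{rq}}n+\frac rn\Big)\le C\sqrt{\frac r{\neff}}\ ,\\
\big\||\partial_\zeta X_\tau|\big\|_r\le C\Big(1+\frac{\sqrt q+\sqrt r}{\sqrt n}\Big)\le C\sqrt{\frac n{\neff}}\ .
\end{gather}
Increments obey the same bounds multiplied by $|\tau-\tau'|$.

In each label set choose $2^{-j}$-nets, $j\ge0$, with at most $(C2^j)^{Cp}$ points. Link each point of a net to a nearest point of the previous one. The $L^r$ norm of a maximum of $P$ variables is at most $P^{1/r}$ times the largest of their norms. If $r\ge C_0p$ with $C_0$ large, this factor is at most $C2^{j/2}$ at level $j$, while the links have length $\cO(2^{-j})$. The sum over $j$ converges. As both processes are continuous in $\tau$, their suprema obey the same bounds as a single variable, up to a constant. \qed

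\section{The mean at $\cO(\neff^{-2})$}\label{app:closed}

We prove Theorem~\ref{th:closed}. Constants may now depend on $p$, and all quantities are real.

\paragraph{Fluctuations}
Let $Z=\Psi_1+\Psi_2$ at $\zeta=x$, and put $h=\nabla\Psi_0$ and $V=\avg{ZZ^T}$. With $b_i=\partial_i[Q(m_\dagger-a)]$ we have $\partial_y\Psi_i=b_i+\partial_iQ\,x$, and therefore
\begin{equation}
V_{ij}=\frac{b_i\cdot b_j}n+\frac{K_{ij}}{n^2}\ ,\qquad\avg G=nV\ .
\end{equation}
So $V$ and its first three derivatives are $\cO(1/\neff)$. Let $W'$ be the supremum over $\cD$ of the derivatives of $Z$ of orders $0$ to $4$, and of $G-nV$ of orders $0$ to $3$. Each is a linear form plus a centred quadratic form, with Lipschitz coefficients obeying the norm bounds in eq.~\eqref{eq:coef}. By app.~\ref{app:W}, eq.~\eqref{eq:tail} holds for $W'$. By Wick's theorem, any three such variables at a fixed point satisfy
\begin{equation}\label{eq:third}
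\avg{X_1X_2X_3}=\cO(n^{-2}+qn^{-3})=\cO(\neff^{-2})\ .
\end{equation}
We work on the event $\{W'\le\delta'\}$, with $\delta'$ a small constant. Its complement contributes $\cO(e^{-c\neff})$ to all averages below, because the posterior mean lies in $\cD$ and the other terms are bounded by powers of $W'$.

\paragraph{Laplace expansion}
On this event $\lambda_1/n=\cO(1/\neff)$. The marginal density of $\Omega$ is proportional to $e^{-n\Phi}$, with $\Phi=S-\lambda_1\cdot\Omega/n$. The derivatives of $\Phi$ of orders $1$ to $5$ are bounded. For $\delta'$ small and $\neff$ large, (A2) shows that $\Phi$ is uniformly convex on a fixed ball about $\Omega_\dagger$, and exceeds its minimum by a constant outside that ball. Its minimiser is
\[
\Omega_1=\Omega_*+H^{-1}\lambda_1/n+\cO(\neff^{-2})\ .
\]
Expand $n\Phi$ to fourth order in $\sqrt n\,(\Omega-\Omega_1)$. The cubic term shifts the mean by $-\frac1{2n}H^{-1}\nabla\log\det H$. The terms of the next order are even and do not contribute, and the rest contributes $\cO(n^{-2})$. The determinant cancels against that in $\lambda_1$, leaving
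\begin{equation}\label{eq:lap}
\E_{\cP,\cM_1}[\Omega]=\Omega_*-\Gamma+\cO(\neff^{-2})\ ,\qquad\Gamma=\frac1{2n}\big[H^{-1}\nabla\tr(H^{-1}G)\big]_{\Omega_*}\ .
\end{equation}

\paragraph{Sample average}
Put $z=F^{-1}Z(\Omega_\dagger)$. Solving $\Psi_0+Z=0$ by Taylor expansion about $\Omega_\dagger$ gives
\begin{equation}\label{eq:modeexp}
\Omega_*-\Omega_\dagger=-z+F^{-1}\big(\nabla Z[z]-\tfrac12\nabla h[z,z]\big)+P_3+\cO(W'^4)\ .
\end{equation}
Here $P_3$ is a cubic form in $(Z,\nabla Z,\nabla^2Z)$ with bounded coefficients, so $\avg{P_3}=\cO(\neff^{-2})$ by eq.~\eqref{eq:third}. The tensors $\nabla Z$ and $\nabla h$ are symmetric, and $\partial_iV_{jl}=\avg{\partial_iZ_j\,Z_l}+\avg{Z_j\,\partial_iZ_l}$. The quadratic term therefore has average
\begin{equation}
\Gamma_0=\tfrac12\big[h^{-1}\nabla\tr(h^{-1}V)\big]_{\Omega_\dagger}\ .
\end{equation}
Now insert $H=h+\nabla Z$, $G/n=V+(G-nV)/n$ and eq.~\eqref{eq:modeexp} into $\Gamma$. This gives
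\[
\Gamma=\Gamma_0+\neff^{-1}\big(P_1+\cO(W'^2)\big)\ ,
\]
where $P_1$ is a linear form, with bounded coefficients, in the centred variables at $\Omega_\dagger$. So $\avg\Gamma=\Gamma_0+\cO(\neff^{-2})$, and the two terms $\Gamma_0$ cancel in the average of eq.~\eqref{eq:lap}. This proves the bias bound.

The same expansions write the error of the mean as $-z$, plus a quadratic form in the centred variables, minus $\Gamma_0$, plus $\cO(W'^3+W'/\neff+\neff^{-2})$. By eqs.~\eqref{eq:tail} and~\eqref{eq:third}, its covariance is $\avg{zz^T}+\cO(\neff^{-2})$. Finally $\avg{zz^T}=F^{-1}VF^{-1}$ is the $\Omega$-block of $\Sigma$, since $b_i\cdot b_j=F_{ij}$ at $\Omega_\dagger$. \qed

\section{Information in the mixture}\label{app:info}

In the mixture of sec.~\ref{sec:lower}, put $y_\parallel=y^Te(\Omega)$ and, for $v\in\R^p$, $y_v=y^T\nabla e[v]$. Since $\nabla e[v]$ is orthogonal to $e$, the vector $y_v$ is pure noise, independent of $y_\parallel$, with variance at most $|v|^2/n$ per component. The score in the direction $v$ is $n\,\E[\psi|y_\parallel]\cdot y_v$. The Fisher matrix is therefore at most $n\avg{\ell^2}I_p$, where $\ell=|\E[\psi|y_\parallel]|$.

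Let $\kappa=n|y_\parallel|$ and $\Xi(\kappa)=\E_\psi e^{\kappa\psi_1}$, so that $\ell=\Xi'/\Xi$. Put $\sigma=(q-1)/2$. Because $|\psi|=1$, the radial function $\Xi$ on $\R^q$ equals its own Laplacian, that is, $\Xi''+2\sigma\,\Xi'/\kappa=\Xi$. The Cauchy--Schwarz inequality gives $\Xi''/\Xi\ge\ell^2$. Hence $\ell^2+2\sigma\ell/\kappa\le1$, and
\begin{equation}
\ell^2\le1-\frac{2\sigma}{\sigma+\sqrt{\sigma^2+\kappa^2}}\ .
\end{equation}
The right side is concave and non-decreasing in $\kappa^2$. We have $\avg{\kappa^2}=n^2+nq$, so that $\sigma^2+\avg{\kappa^2}=(n+\sigma)^2+n\le(n+\sigma+\frac12)^2$. Jensen's inequality gives
\begin{equation}
n\avg{\ell^2}\le\frac{n\,(n+\frac12)}{n+q-\frac12}\le\neff+\frac n{n+q-\frac12}\le\neff+1\ ,
\end{equation}
as claimed. \qed

\end{document}
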